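# Exact Computation at Every Context Length via Token-Aware Phase Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a transformer with Token-Aware Phase Attention (TAPA) can be exactly correct at every context length with one set of weights, while all of its attention scores stay in $[-1,1]$. On texts that are not dominated by a single token, such a network can evaluate any fixed program built from token tests, prefix counts and the previous-position operator. In particular, it can retrieve needles without error and predict any stationary ergodic source to within $\epsilon$ of its entropy rate. With chain of thought, it simulates any Turing machine on every prompt, with polynomial overhead and one-hot outputs. The corresponding statements are false for Rotary Positional Embedding (RoPE), for every base and interpolation rule. For single-token retrieval we characterize the haystacks on which TAPA can succeed, and show that the least depth is $1/\alpha+O(1)$, where $\alpha$ is the phase exponent.

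## 1 Introduction

Rotary Positional Embedding (RoPE) [2] encodes position by rotating queries and keys. Models that use it degrade beyond their training length, and are usually extended by rescaling positions or frequencies [3, 4].

Wang, Shen, Munos, Zhan and Tian [1] argue that a good encoding should need no such adjustment. They propose TAPA, which multiplies the score by a cosine whose phase depends on both distance and content. They prove that the mean of a single score tends to zero with distance while its variance does not. Their 7B model, trained up to 32k tokens, keeps its perplexity and 96% retrieval accuracy at 64k, where the RoPE baselines fail. This leaves the main question open: **can one TAPA network work at all lengths, or is its failure only postponed?**

Existing theory suggests the second answer. A fixed TAPA network has bounded scores, so in a context of length $m$ every token receives attention $\Theta(1/m)$. This *dispersion* is regarded as a basic obstacle to length generalization [5, 6, 7]. The known remedies let scores or embeddings grow with length, or use a discontinuous operation [9, 10, 12].

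We prove that the first answer is correct. Dispersion limits a network only when its scores respond weakly to small changes of the query. In TAPA this response, which we call the *gain*, grows like $m^\alpha$. Three mechanisms make use of the phase.

1. **Amplification.** Two complementary heads reveal the softmax denominator. Its oscillation produces a number of size $m^{-\alpha}$. With this number as a phase offset, each further layer multiplies a small signal by a constant times $m^\alpha$.
2. **Localization.** The function $t^{2\alpha}$ is singular at $t=0$. Finitely many dispersed heads can be combined so that their smooth parts cancel and the previous token remains.
3. **Addressing.** Averaged over a block of generated tokens, a key with nonzero phase cancels, while a key with zero phase survives. This gives a random-access memory.

The first two yield exact computation in one forward pass (Theorem 3.2) and nearly optimal perplexity at all large lengths (Corollary 3.3). The third yields efficient universal computation (Theorem 3.5). For the exponent $\alpha=0.1$ trained in [1], single-token retrieval at all lengths is possible with 14 layers and impossible with 10 (Theorem 3.4).

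These theorems concern the existence of weights. We make no claim that training finds them.

## 2 Theoretical Estimates for Bounded Positional Encodings

### 2.1 Background

**Notation (texts).** The vocabulary is finite. A *text* is a sequence $x=x_1\cdots x_m$ in which the token BOS occurs at position 1 and nowhere else. We write $p_a$ for the fraction of positions that carry the token $a$.

**Notation (transformers).** A transformer $\mathcal T$ embeds each token as a vector and applies $\ell$ layers. A layer has finitely many heads. Each head computes $q^{(n)},k^{(n)},v^{(n)}$ as affine functions of the state at position $n$, and adds to the state at position $m$ the vector

$$\frac{\sum_{n\le m}e^{s_{mn}}v^{(n)}}{\sum_{n\le m}e^{s_{mn}}},\qquad s_{mn}=S_{m,n}\big(q^{(m)},k^{(n)}\big).$$

The layer then applies a gated feed-forward block [19],

$$h\mapsto h+W_3\big(\mathrm{ReLU}(W_1h+b_1)\odot(W_2h+b_2)\big).$$

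The output $\mathcal T(x)$ is an affine function of the final state at the last position. No weight depends on the length. Heads return convex combinations, so all states lie in a compact set that depends only on the weights.

The family $S_{m,n}$ is the *positional encoding*. After absorbing constants into the weights, the form of TAPA trained in [1] is

$$S_{m,n}(q,k)=q_A^\top k_A\cdot\cos\big(2\pi(m-n)^\alpha\,q_P^\top k_P\big),$$

where $q=(q_A,q_P)$ and $k=(k_A,k_P)$. Head dimension 4 suffices for all our constructions.

### 2.2 Gain and Diversity

**Definition 2.1.** An encoding is *bounded* if, on each compact set, the functions $S_{m,n}$ are bounded uniformly in $m,n$. It has *gain* $\Lambda$, where $\Lambda\ge1$ is nondecreasing, if they are also $O(\Lambda(m))$-Lipschitz on each compact set. The *diversity* of a text is $\delta(x)=1-\max_a p_a$.

RoPE has gain 1, uniformly over all frequencies and all rescalings of position. TAPA has gain $m^\alpha$. The first estimate is Hahn's argument [5], with the dependence on the gain made explicit.

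**Theorem 2.2 (Gain is necessary).** *Let $\mathcal T$ have $\ell\ge1$ layers and a bounded encoding of gain $\Lambda$. There is a constant $C$ such that, if two texts of length $m$ differ only at a position $i<m$, then*

$$|\mathcal T(x)-\mathcal T(x')|\le C\,\Lambda(m)^{\ell-1}/i .$$

So if $\Lambda(m)=m^{o(1)}$, no fixed network detects a needle, or reads the previous token, with a constant margin at all lengths. This covers RoPE even when its frequencies are retuned for each length. It also covers TAPA with $(m-n)^\alpha$ replaced by $\log(1+m-n)$.

**Relation to distance bias.** The two properties that [1] proves for TAPA force unbounded gain. Suppose that the gain is bounded, and that the mean score tends to zero with distance under every smooth compactly supported density. By the Arzelà–Ascoli theorem the scores then tend to zero locally uniformly, so their variance also vanishes.

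The second estimate holds however large the gain is.

**Theorem 2.3 (Diversity is necessary).** *Let $\mathcal T$ have a bounded encoding. There are a constant $C$ and vectors $y_{a,b}$ such that every text with most frequent token $a$ and last token $b$ satisfies*

$$|\mathcal T(x)-y_{a,b}|\le C\sqrt{\delta(x)}.$$

Both theorems are proved in Appendix A. The proofs allow arbitrary locally Lipschitz token-wise maps, including the usual regularized normalization layers.

## 3 TAPA at Every Context Length

From now on, fix $0<\alpha<1/2$. Call a TAPA transformer *flat* if all its scores lie in $[-1,1]$ on all texts. Every attention weight at position $m$ then lies between $e^{-2}/m$ and $e^2/m$.

**Definition 3.1.** A *counting program* is a formula $\psi$, true or false at each position of a text, built from:

- token tests $Q_a$, meaning that the current token is $a$;
- Boolean connectives;
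- the operator $\mathsf Y\psi$, meaning that $\psi$ held at the previous position (false at position 1);
- comparisons $R(\#\psi_1,\dots,\#\psi_r)>0$, where $R$ is an integer polynomial and $\#\psi$ counts the positions up to the current one at which $\psi$ holds.

For $0<\eta<1$, a text is *$\eta$-diverse* if each of its prefixes of length greater than $1/\eta$ has diversity at least $\eta$.

Counting programs include C-RASP [11] with the previous-position operator, a standard language for length-generalizing algorithms [12]. They express induction heads, majority and balanced parentheses. They also express key–value retrieval for needles of bounded length, because a string $w_1\cdots w_k$ has occurred exactly when

$$\#\big(Q_{w_k}\wedge\mathsf YQ_{w_{k-1}}\wedge\dots\wedge\mathsf Y^{k-1}Q_{w_1}\big)>0 .$$

**Theorem 3.2 (Exact computation at every length).** *For every counting program $\psi$ and every $\eta$, there is a flat TAPA transformer with the following property. On every $\eta$-diverse text, of any length, it outputs exactly 1 if $\psi$ holds at the last position, and exactly 0 otherwise.*

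No distribution on texts is assumed. When there is one, we obtain the following.

**Corollary 3.3 (Perplexity need not collapse).** *Let $X_1,X_2,\dots$ be a stationary ergodic source on a finite alphabet, with entropy rate $H$. For every $\epsilon>0$ there are $k$ and a flat TAPA transformer whose expected next-token log-loss after $\mathrm{BOS}\,X_1\cdots X_n$ is at most $H+\epsilon$ for all $n\ge k$.*

For RoPE this fails on any second-order Markov source with positive transition probabilities that is not first order. By Theorem 2.2, the prediction eventually ignores the second-to-last token.

For retrieval we can match the upper and lower bounds. Let $\star$ be a token, and let $\mathcal H$ be an infinite set of texts of length at least 3 that do not contain $\star$. A transformer *retrieves from* $\mathcal H$ if its output is at most 0 on $\mathcal H$, and is at least 1 whenever one interior token of a text in $\mathcal H$ is replaced by $\star$.

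**Theorem 3.4 (Needle in a haystack).** *Some TAPA transformer retrieves from $\mathcal H$ if and only if $\inf_{x\in\mathcal H}\delta(x)>0$. In that case the least possible depth $\ell_*$ satisfies*

$$\lceil1/\alpha\rceil+1\le\ell_*\le\lceil1/\alpha\rceil+4,$$

*and the upper bound holds for flat transformers.*

A network that generates tokens can supply its own diversity. The last theorem therefore has no condition on the prompt.

**Theorem 3.5 (Efficient universality).** *For every deterministic one-tape Turing machine $\mathcal M$, there are a flat TAPA transformer, over a larger finite vocabulary, and a constant $C$ with the following property. Start from any prompt $\mathrm{BOS}\,w\,\mathrm{SEP}$. At every step the output is exactly the one-hot vector of a token, which is appended to the text. If $\mathcal M$ halts on $w$ in $\tau$ steps, its verdict is generated within $(|w|+\tau+2)^C$ steps. Otherwise no verdict is generated.*

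By Theorem 2.2, a RoPE transformer that generates with a constant margin cannot even decide whether $w$ contains $\star$. Two prompts that differ only at a late interior position receive the same continuation.

**Scope.** Our constructions use ReLU gates and omit normalization layers, whereas the model trained in [1] has LLaMA-style blocks. We do not treat those blocks, or exponents $\alpha\ge1/2$. The theorems are stated in real arithmetic. Up to length $L$ each layer is $O(L^\alpha)$-Lipschitz, so $O(\log L)$ bits of precision keep every output within $0.01$ of its exact value. The constants may be large.

The proofs are in Appendices B, C and D. They rest on three lemmas, proved in Appendices E, F and G.

## 4 Related Work

**Limits of soft attention.** Hahn [5] bounded the influence of one token, and Veličković et al. [6] proved that attention disperses. Pasten et al. [7] showed that causal transformers with compact positional encodings are uniformly continuous in normalized Hamming distance, for texts with the same last token. Xu and Fang [8] describe a long-context collapse to first-order Markov prediction. TAPA disperses as in [6], but its phase is not compact in the sense of [7]. Theorem 3.2 shows that dispersion alone does not imply continuity.

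**Restoring sharp attention.** Chiang and Cholak [9] use unregularized layer normalization or logarithmic scaling of scores. Yang et al. [10] use length-dependent temperature or unbounded position embeddings. Huang et al. [12] implement C-RASP using logarithmic scaling and step activations. To our knowledge, Theorem 3.2 is the first such simulation with bounded scores, bounded states, continuous blocks and a constant output margin. Li et al. [17] ask whether the encoding matters at logarithmic precision when one set of weights serves all lengths. Our results show that it does once TAPA is admitted and a constant margin is required.

**Chain of thought.** Universality is known for hard attention [13, 14]. For softmax, Jiang et al. [15] use logarithmic scaling and a purpose-built relative encoding, and spend exponentially many tokens encoding a general input. Brösamle and Eckstein [16] let depth and width grow with length. Theorem 3.5 has fixed size, bounded scores and polynomial overhead.

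**Techniques.** Obtaining $1/m$ by uniform attention to BOS is standard [18]. We store counters as token counts, following [15]. Extracting monomials by finite differences is classical in neural approximation [20]. Appendix D uses van der Corput's first-derivative argument [21]. The idea of applying oscillatory cancellation to TAPA scores comes from [1].

## References

[1] Y. Wang, S. Shen, R. Munos, H. Zhan, Y. Tian. Positional encoding via token-aware phase attention. arXiv:2509.12635.

[2] J. Su et al. RoFormer: Enhanced transformer with rotary position embedding. arXiv:2104.09864.

[3] S. Chen, S. Wong, L. Chen, Y. Tian. Extending context window of large language models via positional interpolation. arXiv:2306.15595.

[4] B. Peng et al. YaRN: Efficient context window extension of large language models. arXiv:2309.00071.

[5] M. Hahn. Theoretical limitations of self-attention in neural sequence models. *TACL*, 2020.

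[6] P. Veličković et al. Softmax is not enough (for sharp size generalisation). arXiv:2410.01104.

[7] H. Pasten et al. Continuity and isolation lead to doubts or dilemmas in large language models. arXiv:2505.10606.

[8] H. Xu, G. Fang. Self-attention as a covariance readout. arXiv:2605.10466.

[9] D. Chiang, P. Cholak. Overcoming a theoretical limitation of self-attention. *ACL*, 2022.

[10] A. Yang, L. Strobl, D. Chiang, D. Angluin. Simulating hard attention using soft attention. arXiv:2412.09925.

[11] A. Yang, D. Chiang. Counting like transformers. *COLM*, 2024.

[12] X. Huang et al. A formal framework for understanding length generalization in transformers. *ICLR*, 2025.

[13] J. Pérez, P. Barceló, J. Marinkovic. Attention is Turing-complete. *JMLR*, 2021.

[14] W. Merrill, A. Sabharwal. The expressive power of transformers with chain of thought. *ICLR*, 2024.

[15] H. Jiang, M. Hahn, G. Zetzsche, A. W. Lin. Softmax transformers are Turing-complete. arXiv:2511.20038.

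[16] M. Brösamle, S. Eckstein. The expressive power of low precision softmax transformers with (summarized) chain-of-thought. arXiv:2605.18079.

[17] X. Li, Z. Sha, S. Huang, X. Yang, Z. Zhou. Rotary transformers recognize no new regular languages. arXiv:2612.47198.

[18] A. Kazemnejad et al. The impact of positional encoding on length generalization in transformers. *NeurIPS*, 2023.

[19] N. Shazeer. GLU variants improve transformer. arXiv:2002.05202.

[20] A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 1999.

[21] E. M. Stein. *Harmonic Analysis*. Princeton University Press, 1993.

## Appendix A. Proof of Theorems 2.2 and 2.3

Write $h_n^j$ for the state at position $n$ after $j$ layers. States and scores are bounded, so every softmax denominator at position $n$ is at least $cn$.

*Proof of Theorem 2.2.* Let $\Delta_j$ be the largest difference between the two runs after $j$ layers, over positions other than $i$. Then $\Delta_0=0$, and positions before $i$ never differ.

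Consider the numerator and denominator of a head at a position $n>i$. The term with index $i$ changes by $O(1)$. Every other term changes by $O(\Lambda(m)\Delta_j)$. Hence

$$\Delta_{j+1}\le C\big(\Lambda(m)\Delta_j+1/i\big),$$

and the claim follows by induction. ∎

*Proof of Theorem 2.3.* Fix $a$. For each token $b$, let $\bar h_b^0$ be its embedding. Obtain $\bar h_b^{j+1}$ from $\bar h_b^j$ by applying the next layer, with each head returning its value vector at the state $\bar h_a^j$.

Put $d_n^j=|h_n^j-\bar h_{x_n}^j|$ and $e_n=\mathbf 1_{x_n\ne a}$. Attention weights at position $n$ sum to one and are $O(1/n)$, so

$$d_n^{j+1}\le C\Big(d_n^j+\frac1n\sum_{u\le n}(d_u^j+e_u)\Big),\qquad d_n^0=0 .$$

Hardy's inequality states that $\sum_n(\frac1n\sum_{u\le n}y_u)^2\le4\sum_ny_n^2$. By induction it gives $\|d^j\|_2\le C\|e\|_2=C\sqrt{\delta m}$. At $n=m$, Cauchy–Schwarz now gives $d_m^{j+1}\le C(d_m^j+\sqrt\delta)$. Take $y_{a,b}$ to be the output at $\bar h_b^\ell$. ∎

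## Appendix B. Proof of Theorem 3.2 and Corollary 3.3

Throughout the remaining appendices, put

$$\beta=2\alpha\in(0,1),\qquad g(y)=e^{\cos2\pi y},\qquad \bar g=\int_0^1g,\qquad \tilde g=g-\bar g .$$

Let $G$ be the 1-periodic primitive of $\tilde g$ with mean zero.

**Features.** A *feature* is a real function on texts computed by a flat TAPA transformer. We write $v_n$ for the value of a feature $v$ on the prefix of length $n$.

Features are bounded, and include constants and token indicators. Networks can be run in parallel in disjoint coordinates. Hence features are closed under linear combinations, ReLU and minima. They are closed under products because $vv'=\mathrm{ReLU}(v)v'-\mathrm{ReLU}(-v)v'$.

A head whose query, key and value coordinates are features returns a feature, provided $|q_A^\top k_A|\le1$. In particular $\frac1m\sum_{n\le m}v_n$ is a feature. So is $1/m$, by averaging the BOS indicator. So are the length indicators

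$$\mathbf 1_{m\le i}=\min\Big(1,\ i(i+1)\,\mathrm{ReLU}\big(\tfrac1m-\tfrac1{i+1}\big)\Big).$$

**Readable functions.** A function $y$ on texts is *readable* if $|y|\le(2m)^C$ for some $C$, and for every $J$ there are features $f,\lambda$ and a number $K$ such that, on all texts,

$$\lambda\ge(2m)^{-K},\qquad |f/\lambda-y|\le(2m)^{-J}.\tag{1}$$

Features are readable. Sums and products of readable functions are readable, by taking common denominators and increasing $J$.

If $y\ge(2m)^{-C}$ is readable, then so is $1/y$. Indeed, for $J\ge C+1$, (1) gives $f\ge(2m)^{-K-C-1}$ and $|\lambda/f-1/y|\le2(2m)^{2C-J}$. Thus $m$ and all prefix sums of features are readable. Finally, if for every $J$ a function lies within $(2m)^{-J}$ of a readable function, then it is readable.

**Lemma B.1 (Amplification).** *Let $z\ge0$ be a feature, $K\ge1$ and $0<\eta<1$. There is a feature $\hat z$ with values in $[0,1]$ such that:*

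- *$\hat z=0$ whenever $z=0$;*
- *$\hat z=1$ whenever $z\ge(2m)^{-K}$ and either $\delta(x)\ge\eta$ or $m\le1/\eta$.*

*If $z$ is the output of a first-layer head, then $\lceil K/\alpha\rceil+4$ layers suffice.*

Let $\Omega$ be the linear span of the functions $(1-s)^{j\beta}s^{-k}$ on $(0,1]$, for integers $j,k\ge0$.

**Lemma B.2 (Weighted sums).** *The function $m^\beta$ is readable. So is $\sum_{n\le m}\omega(n/m)v_n$, for every $\omega\in\Omega$ and every feature $v$.*

**Lemma B.3 (Localization).** *For every feature $v$ with $|v|\le1$, there is a readable $y$ with $|y-v_{m-1}|\le1/10$ on all texts. Here $v_0=0$.*

**Sign tests.** Given a readable $y$, take $J=3$ in (1) and put $z=\mathrm{ReLU}(f)$. If $y\le-1/4$, then $z=0$. If $y\ge1/4$, then $z\ge(2m)^{-K-3}$. Lemma B.1 therefore gives a feature $[y]$ with values in $[0,1]$ such that

$$[y]=\begin{cases}0&\text{if }y\le-1/4,\\ 1&\text{if }y\ge1/4\text{ and either }\delta(x)\ge\eta\text{ or }m\le1/\eta.\end{cases}\tag{2}$$

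*Proof of Theorem 3.2.* By induction on $\psi$, we construct a feature $f_\psi$ that lies in $[0,1]$ on all texts and equals the truth value of $\psi$ on $\eta$-diverse texts. Note that prefixes of $\eta$-diverse texts are $\eta$-diverse.

Token tests are features. Negation and conjunction are $1-f_\psi$ and $f_\psi f_{\psi'}$. For $\mathsf Y\psi$, apply Lemma B.3 to $f_\psi$ and take $[y-\frac12]$. For a comparison, take

$$\Big[R\Big(\sum_{n\le m}(f_{\psi_1})_n,\dots,\sum_{n\le m}(f_{\psi_r})_n\Big)-\frac12\Big].$$

In the last two cases, on an $\eta$-diverse text, the argument is at least $2/5$ if the formula is true and at most $-2/5$ if it is false. So (2) applies. ∎

*Proof of Corollary 3.3.* A constant source needs only a constant predictor, so assume that $\max_a\Pr(X_1=a)<1$. By the definition of entropy rate, there are $k$ and strictly positive conditional probabilities $\hat p(\cdot\mid w)$, indexed by strings $w$ of length $k$, whose expected log-loss is at most $H+\epsilon/2$.

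The preceding proof gives features $f_w\in[0,1]$ which, on $\eta$-diverse texts, indicate that the last $k$ tokens are $w$. Output the logits $\sum_wf_w\log\hat p(\cdot\mid w)$. On $\eta$-diverse texts with $n\ge k$, the network predicts according to $\hat p$. On all texts, its loss is at most a constant $C$ independent of $\eta$.

By the ergodic theorem, the diversity of the prefixes converges almost surely to a positive number. Hence, for small $\eta$, all prefixes are $\eta$-diverse with probability at least $1-\epsilon/(2C)$. The expected loss is then at most $H+\epsilon$. ∎

## Appendix C. Proof of Theorem 3.4

Let $x'$ be obtained from $x\in\mathcal H$ by replacing an interior token with $\star$. Since BOS occurs only once, $\delta(x)\ge1/m$. Therefore $\delta(x)\le\delta(x')\le2\delta(x)$.

Suppose that $\inf_{\mathcal H}\delta=0$. When $\delta(x)$ is small, $x$ and $x'$ have the same most frequent token, and they always have the same last token. By Theorem 2.3 their outputs can be arbitrarily close, so retrieval is impossible.

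Suppose that $\inf_{\mathcal H}\delta=\eta>0$. The frequency $p_\star$ is the output of a uniform first-layer head. It equals 0 on $x$ and $1/m$ on $x'$. Lemma B.1 with $K=1$ gives a flat network of depth $\lceil1/\alpha\rceil+4$ that retrieves from $\mathcal H$.

Finally, suppose that a TAPA network of depth $\ell$ retrieves from $\mathcal H$. Theorem 2.2 with $i=m-1$ gives $1\le Cm^{\alpha(\ell-1)}/(m-1)$ for arbitrarily large $m$. Hence $\alpha(\ell-1)\ge1$. ∎

## Appendix D. Proof of Theorem 3.5

**Step 1: Finite control and counters.** We describe a program with finitely many states and integer counters. It emits one token per step. The token records the new state, an increment in $\{-1,0,1\}$ for each counter, and a bit that alternates at every step. Generated tokens are distinct from prompt tokens, and SEP represents the initial state. One counter is incremented by the prompt tokens only, and so holds $N=|w|+2$.

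Each counter is a prefix sum of a function of the token. So it is readable, and its ratio to $m$ is a feature.

In each state, the program may consult the signs of finitely many readable functions, provided these have absolute value at least $1/4$ when consulted. In particular, after a shift by $1/2$, it may compare integer polynomials in $m$ and the counters. It can therefore set a counter to a polynomial in the other counters, by stepping toward the target.

The program first idles until $m\ge2N$. Before then, this test returns 0 by the first line of (2). From then on, no token occupies more than half of the text, because of the alternating bit. So all consulted tests are exact, by (2) with $\eta=1/2$. The indicator of each possible next token is a polynomial in these tests and the indicators of the current token. Thus a flat transformer runs the program with one-hot outputs. It remains to give the program a tape.

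**Step 2: The tape.** Encode tape symbols as integers $0,\dots,\Gamma$, with blank equal to 0. Cell $n$ initially holds the input symbol at position $n$ of the prompt, for $2\le n\le N-1$. A counter $a$ holds the address of the scanned cell, and is first set to 2.

The *memory positions* are the input positions and the positions of special *write tokens*. Each has an address $a_n$ and a value $v_n$.

- At an input position, $a_n=n$ and $v_n$ is the input symbol.
- At a write token, $a_n$ is the current $a$, and $v_n$ is the new symbol minus the old one. The token records $v_n$.

Put $v_n=0$ elsewhere. Then cell $a$ holds $\sum_{n:\,a_n=a}v_n$.

**Step 3: The schedule.** Choose integers $E$ and $B$ with

$$(E-1)\beta\ge3,\qquad \alpha B\ge3E+3 .$$

The program runs in epochs. An epoch with parameter $T$ simulates $T$ steps of $\mathcal M$, and the next epoch has parameter $T^2$. The first parameter is $N+T_*$, where the constant $T_*$ is chosen last. Implied constants below do not depend on $T_*$. During epoch $T$ there are at most $3T$ memory positions, and all addresses have absolute value at most $3T$.

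At the start of the epoch, set counters $P=T^B$, $A=aP$ and $c=0$. Then idle until $m\ge M$, where $M=T^EP$. Each simulated step proceeds as follows.

1. Idle for $P$ tokens.
2. Emit $P$ consecutive *probe tokens*, on which a counter $j$ takes the values $1,\dots,P$.
3. Read the scanned symbol, as described in Step 5, and add it to $c$.
4. Emit a write token. Then update $a$ and the state of $\mathcal M$, restore $A=aP$, and reset $j$ and the idling counter.

The setup takes $O(TP)$ tokens, and each simulated step takes $O(P)$. For large $T_*$, induction shows that all earlier epochs end by position $2\sqrt M$, and that the simulated steps of this epoch occupy positions in

$$[M,\,M+O(TP)]\subset[M,2M].\tag{3}$$

**Step 4: Addressing by cancellation.** Consider a head with value $v_n$, with $q_A=1$, and with $k_A$ the indicator of memory positions. Its phase key is $(1/n,\,1)$ at an input position and $(P/n,\,A/n)$ at a write token. In both cases

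$$k_P=\kappa_n(1,a_n),\qquad \tfrac12T^{-E}\le\kappa_n\le1 .$$

Its phase query at position $u$ is $\frac ju(A/u,-P/u)$. All these coordinates are features.

In a block of probes $u=u_0+j$, the score of memory position $n$ is $\cos2\pi\Phi_n(j)$, where

$$\Phi_n(j)=\kappa_n(a-a_n)P\cdot\frac{j\,(u_0+j-n)^\alpha}{(u_0+j)^2}.$$

Let $o_u$ be the output of the head, and define the feature

$$z_u=\mathbf 1_{x_u\text{ is a probe}}\Big(o_u-\frac{\bar g}u\sum_{n\le u}v_n\Big).$$

The softmax denominator is $u+O(T)$ and the numerator is $O(T)$. So, at a probe,

$$uz_u=\sum_nv_n\,\tilde g(\Phi_n(j))+O(T^2/M).\tag{4}$$

If $a_n=a$, then $\tilde g(\Phi_n(j))=e-\bar g>0$ for every $j$.

If $a_n\ne a$, regard $j$ as a real variable in $(0,P]$. Since $u\ge4j$,

$$\frac{\Phi_n'}{\Phi_n}=\frac1j+\frac\alpha{u-n}-\frac2u\ge\frac1{2j}.$$

The idling ensures that $u-n\ge P$. Hence $|\Phi_n'|\ge\frac1{16}T^{-3E}P^{\alpha-1}$.

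The function $\Phi_n''$ is $(u-n)^{\alpha-2}u^{-4}$ times a polynomial in $j$ of degree at most 3. So $[0,P]$ splits into at most four intervals on which $1/\Phi_n'$ is monotone. Writing $\tilde g(\Phi_n)=(G\circ\Phi_n)'/\Phi_n'$ and integrating by parts gives

$$\int_0^P\tilde g(\Phi_n(j))\,dj=O(T^{3E}P^{1-\alpha}).$$

The sum over $j=1,\dots,P$ differs from this integral by at most the total variation of the integrand. That variation is $O(|\Phi_n(P)|)=O(P^\alpha)$, so the sum obeys the same bound. Summing (4) over the block and using the choice of $B$, we obtain

$$\sum_{u\text{ in the block}}uz_u=(e-\bar g)P\cdot(\text{scanned symbol})+O(P/T^2).\tag{5}$$

**Step 5: Reading the symbol.** Let $\omega(s)=(1-(1-s)^\beta)^3$, which lies in $\Omega$. By Lemma B.2, the function

$$U=\frac m{e-\bar g}\sum_{u\le m}\omega(u/m)\,z_u$$

is readable. We evaluate it just after a block of probes.

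Since $0\le\omega(s)\le s^3$, earlier epochs contribute $O\big(m\sum_{u\le2\sqrt M}(u/m)^3\big)=O(1)$. For probes in the current epoch, (3) gives

$$\frac mu\,\omega(u/m)=1+O(T^{-(E-1)\beta})=1+O(T^{-3}).$$

There are at most $T$ blocks in this epoch, and $|uz_u|=O(T)$ by (4). Together with (5), this shows that

$$U=P\,(c+\text{scanned symbol})+O(P/T).$$

Choose $T_*$ so that the error is at most $P/4$. Then the readable functions $U-(c+i-\frac12)P$, for $1\le i\le\Gamma$, have absolute value at least $1/4$. Their signs determine the scanned symbol.

When $\mathcal M$ halts, the program emits its verdict. The last epoch has $T\le\max(N+T_*,\tau^2)$, so the text has length at most $2\max(N+T_*,\tau^2)^{B+E}$. ∎

## Appendix E. Proof of Lemma B.1

**Step 1: Revealing the softmax denominator.** Let $a$ be a token and $\phi$ a feature. Consider the head with $q_A=k_P=1$ and $q_P=\phi$, in which both $k_A$ and the value equal $\mathbf 1_{x_n=a}$. Its output is

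$$O_a(\phi)=\frac{F_a}{F_a+1-p_a},\qquad F_a=\frac1m\sum_{n:\,x_n=a}g\big((m-n)^\alpha\phi\big).$$

Using $\mathbf 1_{x_n\ne a}$ instead gives $O_a^c=F_a^c/(F_a^c+p_a)$, where $F_a^c$ is the corresponding sum over the other positions. Both denominators lie in $[1/e,e]$.

Take $\phi=1$. Then $F_a+F_a^c=Z_m$, where $Z_m=\frac1m\sum_{t=0}^{m-1}g(t^\alpha)$ does not depend on the text. Define the feature

$$r=\sum_a\Big((1-p_a)O_a(1-O_a^c)+p_aO_a^c(1-O_a)-\bar g(1-O_a)(1-O_a^c)\Big).$$

Since $(1-p_a)O_a=F_a(1-O_a)$ and $p_aO_a^c=F_a^c(1-O_a^c)$, we have

$$r=\mu\,(Z_m-\bar g),\qquad \mu=\sum_a\frac{p_a(1-p_a)}{(F_a+1-p_a)(F_a^c+p_a)}\in[e^{-2}\delta(x),\,e^2].\tag{6}$$

**Step 2: A feature of size $m^{-\alpha}$.** The total variation of $\tilde g(t^\alpha)$ on $[0,m]$ is $O(m^\alpha)$. Replacing the sum by an integral and substituting $y=t^\alpha$ gives

$$Z_m-\bar g=\frac1{\alpha m}\int_0^{m^\alpha}\tilde g(y)\,y^{1/\alpha-1}\,dy+O(m^{\alpha-1}).$$

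Integrate by parts twice, using that $G$ has a bounded primitive and that $1/\alpha>2$. This gives

$$Z_m-\bar g=\alpha^{-1}m^{-\alpha}G(m^\alpha)+O(m^{-2\alpha}+m^{\alpha-1}).\tag{7}$$

The error is $o(m^{-\alpha})$ because $\alpha<1/2$.

Define the feature $\sigma=\frac{c_0}m\sum_{u\le m}|r_u|$. By (6) and (7), we can choose $c_0>0$ so that $\sigma\le m^{-\alpha}/8$ on all texts.

Now suppose that $\delta(x)\ge\eta$. Every prefix of length $u\in[(1-\eta/2)m,\,m]$ then has diversity at least $\eta/2$. Over this range, $u^\alpha$ crosses $\Theta(m^\alpha)$ periods of $G$, in steps of size $\Theta(m^{\alpha-1})$. As $G$ is continuous and not identically zero, $|G(u^\alpha)|$ exceeds a positive constant for a fixed positive fraction of these $u$. By (6) and (7), there are $c_1>0$ and $m_0>1/\eta$ such that

$$\sigma\ge c_1m^{-\alpha}\qquad\text{if }\delta(x)\ge\eta\text{ and }m\ge m_0.\tag{8}$$

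**Step 3: One round of amplification.** For $0\le y\le1/4$ we have $-g'(y)=2\pi\sin(2\pi y)g(y)\ge y$. If $0\le\phi\le2\sigma$, all arguments $(m-n)^\alpha\phi$ lie in this interval. So $\Psi(\phi)=\sum_aO_a(\phi)$ satisfies

$$-\Psi'(\phi)=\sum_a\frac{(1-p_a)(-\partial_\phi F_a)}{(F_a+1-p_a)^2}\ge e^{-2}\,\delta(x)\,\phi\cdot\frac1m\sum_{t=0}^{m-1}t^{2\alpha}.\tag{9}$$

Put $z^{(0)}=z$ and define features

$$z^{(i+1)}=\Psi(\sigma)-\Psi\big(\sigma+\min(z^{(i)},\sigma)\big).$$

By (9) they are nonnegative on all texts. They all vanish when $z=0$. If $\delta(x)\ge\eta$ and $m\ge m_0$, then (8) and (9) give

$$z^{(i+1)}\ge c_2m^\alpha\min(z^{(i)},\sigma)\ge c_3\min(m^\alpha z^{(i)},1),$$

with constants $c_2>0$ and $0<c_3\le1$.

**Step 4: Iteration.** Let $k=\lceil K/\alpha\rceil$. Under the conditions of (8), induction gives $z^{(k)}\ge c_3^k\min(m^{k\alpha}z,1)$. This is at least $c_3^k2^{-K}$ when $z\ge(2m)^{-K}$. If instead $m<m_0$ and $z\ge(2m)^{-K}$, then $z\ge(2m_0)^{-K}$. So $\hat z=\min\big(1,C(z+z^{(k)})\big)$ has the required properties for large $C$.

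To count layers, note that the first attention layer computes $p_a$, $O_a(1)$ and $O_a^c(1)$. The feed-forward blocks of layers 1 and 2 compute the cubic polynomial $r$, and that of layer 3 computes $|r|$. Layer 4 computes $\sigma$ and then $\min(z,\sigma)$. Each of the next $k$ layers performs one round in its heads, and computes the next minimum, or $\hat z$, in its feed-forward block. ∎

## Appendix F. Proof of Lemma B.2

First suppose that $v_1=0$. We show that $\sum_n(m-n)^{j\beta}v_n$ is readable for each integer $j\ge0$.

Let $\varepsilon=(2m)^{-R}$ for a positive integer $R$, so that $\varepsilon$ is a feature. For $0\le i\le j$, use a head with

$$q_A=k_A=1,\qquad q_P=i\varepsilon,\qquad k_P=\mathbf 1_{n>1}.$$

Let $D_i\le em$ be its denominator. With value $\mathbf 1_{n=1}$, the head returns $e/D_i\ge1/m$. With value $v_n$, it returns $N_i/D_i$, where

$$N_i=\sum_nv_n\,g\big(i\varepsilon(m-n)^\alpha\big).$$

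Taking the ratio shows that $N_i$ is readable.

Write $g(y)=\sum_kc_ky^{2k}$. No $c_k$ vanishes, because all even Taylor coefficients of $\exp(\cosh2\pi y)$ are positive. By the Vandermonde determinant, there are numbers $\gamma_0,\dots,\gamma_j$ such that

$$\sum_i\gamma_i\,g(iy)=y^{2j}+O(y^{2j+2})\qquad(|y|\le1).$$

Therefore

$$\varepsilon^{-2j}\sum_i\gamma_iN_i=\sum_n(m-n)^{j\beta}v_n+O\big(m^{1+(j+1)\beta}\varepsilon^2\big),$$

with a constant independent of $R$. The left side is readable and $R$ is arbitrary, which proves the claim.

Taking $j=1$ and $v_n=\mathbf 1_{n=2}$ gives a readable function equal to $(m-2)^\beta$ for $m\ge2$. For $m\ge4$, the binomial series of $(1-2/m)^{-\beta}$ and $(1-1/m)^\beta$, truncated after $R$ terms, are polynomials in the feature $1/m$. Their errors are at most $2(2/m)^R\le2(2m)^{-R/3}$. Values at $m\le3$ can be set with length indicators. Hence $m^\beta$ and $(1-1/m)^\beta$ are readable.

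For a general feature $v$, the number $v_1$ is a constant, and

$$\sum_n(1-n/m)^{j\beta}v_n=(1-1/m)^{j\beta}v_1+m^{-j\beta}\sum_{n>1}(m-n)^{j\beta}v_n$$

is readable. To include a factor $(n/m)^{-k}$, apply this to the feature $n^{-k}v_n$ and multiply by $m^k$. ∎

## Appendix G. Proof of Lemma B.3

**Step 1: A kernel concentrated at one distance.** For a polynomial $W$ divisible by $y^3(1-y)^3$, define

$$\rho_t=\int_0^1W(y)(t-y)^{\beta-3}\,dy,\qquad t=1,2,\dots$$

Since $\beta<1$, this sequence lies in the Banach space with norm $\sum_tt|\rho_t|$. We claim that these sequences form a dense subspace.

Otherwise, by Hahn–Banach, some nonzero sequence with $|d_t|\le t$ annihilates all of them. Let $t_0$ be its first nonzero index. The function

$$\Xi(y)=\sum_{t\ge t_0}d_t(t-y)^{\beta-3}$$

is real analytic on $(-\infty,t_0)$ and is unbounded as $y\uparrow t_0$. On the other hand, $y^3(1-y)^3\Xi(y)$ extends continuously to $[0,1]$ and is orthogonal to every polynomial. So $\Xi$ vanishes on $(0,1)$, and hence on $(-\infty,t_0)$. This is a contradiction.

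We may therefore fix $W$, of some degree $N$, such that

$$\sum_tt\,|\rho_t-\mathbf 1_{t=2}|\le1/20.\tag{10}$$

**Step 2: A function with the right singularity.** Put

$$F(s)=(1-s)^{N+\beta}\Big(\frac{1-(1-s)^\beta}s\Big)^{N+1}.$$

The pole at 0 cancels, so $F$ is smooth on $[0,1)$. Also, $F$ is a linear combination of the functions $(1-s)^{N+j\beta}s^{-N-1}$ with $j\ge1$, and the coefficient for $j=1$ is one. This has two consequences.

First, for $i\le N$, the derivative $F^{(i)}$ is a combination of terms $(1-s)^{l+j\beta}s^{-k}$ with integers $0\le l\le N<k$. Expanding $(1-s)^l$ shows that both $F^{(i)}(s)$ and $sF^{(i)}(s)$ belong to $\Omega$.

Second,

$$F^{(N+3)}(s)=\kappa\,(1-s)^{\beta-3}\chi(s),$$

where $\chi$ is continuous on $[0,1]$ with $\chi(1)=1$, and

$$\kappa=(-1)^{N+3}(N+\beta)(N+\beta-1)\cdots(\beta-2).$$

Here $\kappa\ne0$ because $\beta$ is not an integer.

For $1\le t<m$, define

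$$\rho_t^{(m)}=\frac{m^{\beta-3}}\kappa\int_0^1W(y)\,F^{(N+3)}\Big(\frac{m-t+y}m\Big)dy=\int_0^1W(y)(t-y)^{\beta-3}\chi\Big(1-\frac{t-y}m\Big)dy .$$

Then $|\rho_t^{(m)}|\le Ct^{\beta-3}$, and $\rho_t^{(m)}\to\rho_t$ as $m\to\infty$. By (10) and dominated convergence, there is $m_0\ge3$ such that

$$\sum_{t<m}t\,|\rho_t^{(m)}-\mathbf 1_{t=2}|\le1/10\qquad(m\ge m_0).$$

Write $V_u=\sum_{n\le u}v_n$ and put

$$Y=\sum_{t=1}^{m-1}\rho_t^{(m)}(V_m-V_{m-t}).$$

Since $|V_m-V_{m-t}|\le t$, we obtain

$$|Y-v_m-v_{m-1}|\le1/10\qquad(m\ge m_0).\tag{11}$$

**Step 3: $Y$ is readable.** Put $u=m-t$. In the first expression for $\rho_t^{(m)}$, integrate by parts $N+3$ times. The remaining integral is zero because $W$ has degree $N$.

The boundary terms contain products $W^{(k)}F^{(N+2-k)}$. Those with $k\le2$ vanish, because $W$ has triple zeros at 0 and 1. This includes the singular endpoint $t=y=1$, where these products are $O((1-y)^{1+\beta})$.

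Hence $\rho_t^{(m)}$ is a linear combination of $F^{(i)}(u/m)$ and $F^{(i)}((u+1)/m)$ with $i<N$. Each coefficient is a constant, independent of $u$, times $m^\beta$ times an integer power of $m$. It follows that $Y$ is a combination, with readable coefficients, of the sums

$$\sum_{u=1}^mF^{(i)}(u/m)(V_m-V_u)\qquad\text{and}\qquad\sum_{u=2}^mF^{(i)}(u/m)(V_m-V_{u-1}).$$

Both $V_u/u$ and $V_{u-1}/u=(V_u-v_u)/u$ are features at position $u$, as is $\mathbf 1_{u\ge2}$. Moreover,

$$F^{(i)}(u/m)\,V_u=m\cdot\Big(\frac umF^{(i)}(u/m)\Big)\cdot\frac{V_u}u,$$

and likewise for $V_{u-1}$. Since $F^{(i)}$ and $sF^{(i)}$ lie in $\Omega$, Lemma B.2 shows that both sums are readable. So $Y$ is readable.

**Step 4: Short texts.** By (11), the function $y=Y-v_m$ works for $m\ge m_0$. For each fixed $m<m_0$, the numbers $(1-n/m)^\beta$ with $1\le n\le m$ are distinct. Interpolation gives a polynomial $\omega_m$ in $(1-s)^\beta$ such that $\omega_m(n/m)=\mathbf 1_{n=m-1}$. Lemma B.2 then gives a readable function equal to $v_{m-1}$ at that length. Combining these finitely many cases with length indicators completes the proof. ∎
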